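# Matching the Risk of Any I.I.D. Regression Estimator from Mixing Observations with Regular Conditional Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**— The bounds of Modha and Masry for minimum complexity regression with mixing observations replace the sample size $N$ by a smaller "effective number of observations." We show that an arbitrarily small fractional loss suffices, for every estimator, when the responses are bounded and the observations have sufficiently regular conditional densities given the past. We refit a given estimator on random subsamples and combine the fits by a minimum complexity criterion that uses no information about the dependence. The resulting risk is at most $1+o(1)$ times the risk of the given estimator with $(1-\varepsilon)N$ independent observations, plus $O(1/N)$. This holds for $m$-dependent processes with $L^4$ conditional densities, for exponentially strongly mixing processes on a cube with Hölder conditional densities, and for exponentially mixing hidden Markov processes with $L^q$ conditional densities, $q>2$. For hidden Markov processes with bounded conditional densities and absolute regularity rate $l^{-\gamma}$, the remainder is $N^{-\min(\gamma,1)}$ up to logarithms. Hence dependent and independent minimax risks are asymptotically equal, constants included, whenever the latter varies regularly and dominates the remainder. The main tool is a coding theorem that locates a nearly i.i.d. sample inside the dependent one.

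**Index Terms**— Minimum complexity regression estimation, mixing processes, effective number of observations, minimax risk, Poisson embedding.

## I. INTRODUCTION

Let $Z_i=(X_i,Y_i)$, $-\infty<i<\infty$, be a stationary process in $\mathbb R^d\times[0,b]$ with marginal law $\mu$. We wish to estimate $f^*(x)=E[Y_1\mid X_1=x]$ from $Z_1,\dots,Z_N$, with loss
$$r(f)=\int (f-f^*)^2\,d\mu .$$
The target and the loss depend only on $\mu$. It is therefore natural to ask how many independent and identically distributed (i.i.d.) observations from $\mu$ the dependent sample is worth.

Modha and Masry [13] gave an answer for Barron's minimum complexity estimator [3]. The i.i.d. risk bound persists if $N$ is replaced by $\lfloor N/(m+1)\rfloor$ under $m$-dependence, and by a multiple of $N^{\nu/(\nu+1)}$ when the strong mixing coefficients decay like $\exp(-cl^\nu)$. Their estimator must be told these constants. They also point out that kernel estimators keep their usual rate under mixing.

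Later work recovered i.i.d. rates in many settings. Baraud, Comte, and Viennet [2] treated penalized least squares over linear models. For an i.i.d. design with dependent Gaussian errors, Yang [18] showed that the minimax rate is the larger of the i.i.d. rate and the rate for estimating a mean. Deb and Mukherjee [6] obtained i.i.d. rates under entropy conditions. Ziemann, Tu, Pappas, and Matni [20] moved the mixing time into higher order terms for least squares over weakly sub-Gaussian classes. These results concern particular estimators or classes of specified size, and they hold up to constant factors. The standard reduction that applies to every estimator keeps only widely spaced observations (cf. [19]), and so divides $N$ by the spacing.

We give a reduction that applies to every estimator, gives up only a fraction $\varepsilon$ of the sample, and preserves the leading constant of the expected risk. No entropy, smoothness, stability, or concentration property is required of the estimator or of $f^*$. The price is an assumption on conditional densities, which [13] does not make and without which the conclusion is false. We know of no earlier reduction with these properties.

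In Section II, we construct the estimator, state the main result (Theorem 2.1), and derive its minimax consequence. We also show that the remainder and the density assumption cannot be removed. In Section III, we prove a finite sample bound that requires neither stationarity nor mixing.

In Section IV, we prove the coding theorem on which everything rests. In a list of random subsamples, drawn without looking at the data, one member is almost exactly i.i.d. Its position in the list takes a bounded expected number of bits to describe when the dependence is of short range. The proof starts from the Poisson embedding used by Neumann [14] for kernel estimators and developed by Popov and Teixeira [15] as the method of soft local times. With that method, de Bernardini, Gallesco, and Popov [5] bounded the total variation distance between an i.i.d. sample and the unordered sample of a Markov chain with a Hölder kernel near one. Han and Niles-Weed [8] bounded a $\chi^2$ divergence for permuted independent observations. Those distances are bounded but do not tend to zero. Our new step is a feedback rule, with geometrically decreasing sampling rates, that cancels the discrepancy at a small cost in description length.

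The Appendix contains the standard facts we use and the proofs of two complements.

## II. REGRESSION ESTIMATION USING AN ARBITRARY BASE ESTIMATOR

### A. Four Notions of Dependence

We assume that $\{Z_i\}$ is adapted to a filtration $\{\mathcal F_i\}$ and that
$$P\{Z_i\in dz\mid\mathcal F_{i-1}\}=p_i(z)\,\mu(dz)\tag{1}$$
for jointly measurable random densities $p_i$. Write $\|\cdot\|_q$ for the norm of $L^q(P\otimes\mu)$. Let $\alpha(l)$ and $\beta(l)$ denote strong mixing and absolute regularity coefficients [16]. The mixing assumption of [13] is
$$\alpha(l)\le\bar\alpha\exp(-cl^\nu),\qquad l\ge1,\tag{2}$$
with $\bar\alpha,c,\nu>0$.

In the first two conditions, $\mathcal F_i=\sigma(Z_s,\ s\le i)$.

*Condition (m):* $\{Z_i\}$ is $m$-dependent and $\|p_1\|_4\le A$.

*Condition (α):* $\{Z_i\}$ takes values in $[-1,1]^d\times[0,b]$ and satisfies (2). Almost surely, $|p_1(z)-p_1(z')|\le A|z-z'|^s$ for all $z,z'$, where $0<s\le1$.

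In the other two, $Z_i$ is a function of $U_i$, where $\{U_i\}$ is a stationary Markov chain on a Polish space, and $\mathcal F_i=\sigma(U_s,\ s\le i)$. Then $p_i$ is a function of $U_{i-1}$.

*Condition (Hα):* $\{U_i\}$ satisfies (2), and $\|p_1\|_q\le A$ for some $q>2$.

*Condition (Hβ):* $\{U_i\}$ satisfies $\beta(l)\le\bar\beta l^{-\gamma}$ for some $\gamma>0$, and $p_1\le A$.

*Example 2.1:* Let $Z_i$ be any measurable function of the current value of a causal Gaussian vector ARMA process with nonsingular innovation covariance. The usual state vector is a geometrically mixing Markov chain. The largest canonical correlation $\rho$ between the state and the next value is less than one. A Gaussian integral shows that the conditional density of that value is in $L^q$ when $(q-1)\rho<1$, and taking a function of the value cannot increase this norm. Thus Condition (Hα) holds, with constants that do not depend on the function.

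### B. The Estimator

Fix $0<\varepsilon<1/2$. Put $n=\lfloor(1-\varepsilon)N\rfloor$ and $K=\lceil2\log_2N\rceil$. We assume throughout that $\varepsilon N\ge8K^2$.

A *base estimator* $\hat f$ is any measurable rule that maps $n$ observations to a function with values in $[0,b]$. Its i.i.d. risk is
$$R_n(\hat f,\mu)=\int r\big(\hat f(z_1,\dots,z_n)\big)\,d\mu^{\otimes n}.$$

Divide $\{1,\dots,N\}$ into consecutive blocks $B_0,B_1,\dots,B_K,T$. Block $B_k$ has length $n_k$ and sampling rate $\theta_k$, where
$$n_0=\lfloor(1-\varepsilon/2)N\rfloor,\quad\theta_0=1-\varepsilon/4,\qquad n_k=\Big\lfloor\frac{\varepsilon N}{8k^2}\Big\rfloor,\quad\theta_k=2^{-k}\quad(k\ge1).\tag{3}$$
Then $n_k\ge\varepsilon N/(16k^2)$ for $k\ge1$, and the last block has length $M=|T|\ge\varepsilon N/4$.

Let $Q_0$ be the law of the random set that contains each $i\in B_k$ with probability $\theta_k$, independently for all $i$ and $k$. Independently of the data, draw $I_1,I_2,\dots$ i.i.d. from $Q_0$. Let $Z^{(j)}$ consist of $n$ of the observations indexed by $I_j$, chosen uniformly without replacement and in random order. If $|I_j|<n$, put $Z^{(j)}=(Z_1,\dots,Z_n)$. Define
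$$f_j=\hat f(Z^{(j)}),\qquad\lambda_j=\frac{144\,b^2\ln(j+1)}{M}.$$
Write $\hat R(f)=M^{-1}\sum_{i\in T}(Y_i-f(X_i))^2$ and $|f|_T^2=M^{-1}\sum_{i\in T}f(X_i)^2$. Choose $(\hat\jmath,\hat\jmath')$ to minimize
$$\Gamma(j,j')=\hat R(f_j)+\hat R(f_{j'})-\tfrac13|f_j-f_{j'}|_T^2+\lambda_j+\lambda_{j'}\tag{4}$$
over $j,j'\ge1$. The minimum is attained because $\lambda_j\to\infty$. Our estimator is
$$\tilde f_N=\tfrac12\,(f_{\hat\jmath}+f_{\hat\jmath'}).\tag{5}$$

This is a minimum complexity estimator in which the complexity of a fit is the description length of its position in the list. The use of two fits and a quadratic correction is adapted from the aggregation methods of Audibert [1] and of Lecué and Rigollet [10].

### C. Risk Bounds

**Theorem 2.1:** Suppose that one of the four conditions holds. Then, for every base estimator,
$$E\,r(\tilde f_N)\le(1+\eta_N)\,R_n(\hat f,\mu)+Cb^2\Delta_N,\tag{6}$$
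where $\eta_N$ and $\Delta_N$ are as follows.

| Condition | $\eta_N$ | $\Delta_N$ |
|---|---|---|
| (m), (α), or (Hβ) with $\gamma>1$ | $0$ | $1/N$ |
| (Hα) | $CN^{-(q-2)/(3q+2)}$ | $1/N$ |
| (Hβ) with $\gamma\le1$ | $0$ | $N^{-\gamma}(\ln N)^{4\gamma+1}$ |

The constant $C$ depends only on $\varepsilon$ and on the constants in the condition, which under (α) include $b$ and $d$.

Let $\mathcal M$ be any set of laws on $\mathbb R^d\times[0,b]$, and let $R_N^{\rm iid}$ be its minimax risk with $N$ i.i.d. observations. Let $R_N^{\rm dep}$ be the minimax risk over all processes that have marginal in $\mathcal M$ and satisfy a given one of the conditions, with given constants and $A\ge1$.

**Corollary 2.1:** For every $0<\varepsilon<1/2$,
$$R_N^{\rm iid}\le R_N^{\rm dep}\le(1+\eta_N)R^{\rm iid}_{\lfloor(1-\varepsilon)N\rfloor}+Cb^2\Delta_N .$$
If $R_N^{\rm iid}$ is regularly varying and $\Delta_N=o(R_N^{\rm iid})$, then $R_N^{\rm dep}/R_N^{\rm iid}\to1$.

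*Proof:* I.i.d. processes satisfy each condition, which gives the first inequality. The second is (6); by Jensen's inequality, averaging $\tilde f_N$ over the random list removes the randomization. If the index of regular variation is $-a$, the upper limit of the ratio is at most $(1-\varepsilon)^{-a}$. Let $\varepsilon\to0$. □

*Proof of Theorem 2.1:* Let $\xi_1,\xi_2,\dots$ be i.i.d. exponential variables of mean one, independent of everything so far. They are used only in the analysis. Put $\varrho=\varepsilon/64$ and
$$g_k(z)=\sum_{i\in B_k}\xi_ip_i(z),\qquad H=2N\sum_{k<K}2^{-k}\mu\{z:g_k(z)<(1-\varrho)n_k\}.\tag{7}$$
Thus $H$ measures the regions that the process undersamples. Also put
$$V=\max_{1\le i\le N}\|p_i\|_2^2+\frac1N\max_B\Big\|\sum_{i\in B}(p_i-1)\Big\|_2^2,\qquad D(h)=E\min\{1,(H-h)^+\},\tag{8}$$
where $B$ ranges over the intervals in $\{1,\dots,N\}$. Theorem 3.1 below shows that, for $0\le h\le1$,
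$$E\,r(\tilde f_N)\le e^hR_n(\hat f,\mu)+b^2\Big(\frac{C_0V}{\varepsilon^3N}+D(h)\Big)\tag{9}$$
with an absolute constant $C_0$. The next three lemmas bound $V$ and $D(h)$. Since $r\le b^2$, we may take $N$ large in their proofs.

**Lemma 2.1:** Under (m) or (α), $V\le C$ and $D(0)\le C/N$.

*Proof:* Let $p_{i,l}=E[p_i\mid\mathcal F_{i-l}]$, which is the conditional density of $Z_i$ given $\mathcal F_{i-l}$. We claim that
$$\sum_{l\ge1}\|p_{i,l}-1\|_4\le C.\tag{10}$$
Under (m), the terms with $l>m$ vanish and the others are at most $A+1$.

Under (α), $p_{i,l}$ obeys the same Hölder bound as $p_i$. It integrates to one, so it is uniformly bounded. Cut the domain into $L^{d+1}$ congruent boxes $S$. For each box, $E|P\{Z_i\in S\mid\mathcal F_{i-l}\}-\mu(S)|\le2\alpha(l)$. Comparing $p_{i,l}$ with its $\mu$-average on each box gives
$$\|p_{i,l}-1\|_4^4\le C\|p_{i,l}-1\|_1\le C\big(L^{-s}+L^{d+1}\alpha(l)\big).$$
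Optimizing over $L$ yields the bound $C\alpha(l)^{s/(s+d+1)}$, so (10) follows from (2).

Now $p_i-1=\sum_{l\ge1}(p_{i,l}-p_{i,l+1})$. For fixed $l$, the summands are martingale differences in $i$ on the product space. So are the variables $(\xi_i-1)p_i$. By Fact A1 and (10),
$$\Big\|\sum_{i\in B}(p_i-1)\Big\|_4\le C\sqrt N,\qquad\|g_k-n_k\|_4\le C\sqrt N .$$
Hence $V\le C$. Markov's inequality gives
$$D(0)\le EH\le CN\sum_k2^{-k}N^2/n_k^4\le C/N.\qquad\square$$

**Lemma 2.2:** Under (Hα), put $\kappa=(q-2)/(3q+2)$. Then $V\le C$, and $D(h)\le C/N$ for some $h\le CN^{-\kappa}$.

*Proof:* We have $Ep_i(z)=1$ for almost every $z$. Apply Fact A2 to $p_i(z)$ and $p_{i+l}(z)$, integrate over $z$, and sum over $l$. This gives $V\le C$.

Put $\sigma^2(z)=E(\xi_1p_1(z))^2$ and $S=\{z:\sigma^2(z)>N^{1-3\kappa}\}$. Since $(1-3\kappa)q/2=1+\kappa$, Markov's inequality gives $\mu(S)\le CN^{-1-\kappa}$. The contribution of $S$ to $H$ is at most $h=4N\mu(S)$.

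Fix $z\notin S$ and $k<K$. As in [13], split $B_k$ into $\ell$ arithmetic progressions of difference $\ell$, here with $\ell=\lceil N^\kappa\rceil$. Consider one progression. It has $L\ge N^{1-2\kappa}$ terms; let $\bar W$ be the average of $\xi_ip_i(z)$ over it. Put $t=\ln^2N$. The factors $\exp(-t\xi_ip_i(z)/L)$ lie in $[0,1]$. Repeated use of Fact A2, together with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$$P\{\bar W<1-\varrho\}\le e^{t(1-\varrho)}Ee^{-t\bar W}\le\exp\Big(-\varrho t+\frac{t^2\sigma^2(z)}{2L}\Big)+8Le^t\alpha(\ell).$$
The right side is $O(N^{-3})$, uniformly in $z\notin S$. A union bound over the progressions shows that $P\{g_k(z)<(1-\varrho)n_k\}\le CN^{-2}$. Therefore $E(H-h)^+\le C/N$. □

**Lemma 2.3:** Under (Hβ),
$$V/N+D(0)\le C\big(N^{-1}+N^{-\gamma}(\ln N)^{4\gamma+1}\big).$$

*Proof:* Fact A2 and $\alpha\le\beta$ give $V\le C\sum_{l\le N}l^{-\gamma}$, which suffices for the first term.

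Put $L=2\lceil\ln^2N\rceil$. Cut $B_k$ into $L$ consecutive pieces of length $\ell=\lfloor n_k/L\rfloor\ge N/(C\ln^4N)$, ignoring fewer than $L$ indices. Apply Fact A3 to $\{(U_{i-1},\xi_i)\}$, separately on the odd and on the even pieces.

Put $\tau=2A^2/\varrho$. Let $\mathcal E_k$ be the event that more than $\varrho L/(4\tau)$ pieces differ from their copies. Then $P(\mathcal E_k)\le C\beta(\ell)$, and this event does not depend on $z$.

Let $W(z)$ be the average of $\xi_ip_i(z)$ over one piece. Then $EW=1$ and $EW^2\le2A^2$, so $E\min(W,\tau)\ge1-\varrho/4$. Apply Hoeffding's inequality to the odd and to the even copies. The average of $\min(W,\tau)$ over all copies is at least $1-\varrho/2$, except with probability $2e^{-L/C}$. When this holds and $\mathcal E_k$ does not,
$$g_k(z)\ge\ell L(1-3\varrho/4)\ge(1-\varrho)n_k .$$
Thus $D(0)\le\sum_{k<K}P(\mathcal E_k)+8Ne^{-L/C}$, which gives the claim. □

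Theorem 2.1 follows from (9) and Lemmas 2.1–2.3. □

### D. Discussion

*Remark 2.1:* Take Barron's neural network estimator [4] as the base estimator, under its Fourier condition on $f^*$. Then $E\,r(\tilde f_N)=O(\sqrt{\ln N/N})$ under (m), (α), (Hα), or (Hβ) with $\gamma>1/2$. The last case allows nonsummable mixing coefficients. Under (2) alone, the bound in [13] is of order $(\ln N/N^{\nu/(\nu+1)})^{1/2}$. Since (6) holds for each $\mu$ separately, any sharper i.i.d. bound or adaptivity property of the base estimator is also inherited, down to the level $\Delta_N$.

The next result shows the limits of Theorem 2.1. Let $\mathcal M_0$ consist of the laws with $X=0$ and $Y$ Bernoulli with mean in $[1/8,7/8]$. Its i.i.d. minimax risk is of order $1/N$, and every process with such a marginal has $p_i\le8$.

**Proposition 2.1:**

a) For every $\mathcal M$, the minimax risk over all stationary $m$-dependent processes with marginal in $\mathcal M$ is at least $\frac12R^{\rm iid}_{n'}$, where $n'=\lfloor2+4N/(m+2)\rfloor$.

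b) For $\mathcal M_0$ under (Hβ) with $\gamma\le1$, $A=8$, and $\bar\beta=1$, we have $R_N^{\rm dep}\ge N^{-\gamma}/(128e)$.

c) If $q=2$ is allowed in (Hα), no estimator satisfies (6) with $\eta_N\to0$ and $\Delta_N\to0$ uniformly over the processes and base estimators.

By part a), the order $N/m$ found in [13] is correct when nothing is assumed about conditional densities. Applied to $\mathcal M_0$ with $m$ large, part a) also shows that the remainder $1/N$ cannot be replaced by $o(1/N)$.

*Remark 2.2:* Assumption (1) fails when a continuous coordinate is repeated, for instance when $X_i$ contains $Y_{i-1}$. The theorem can then be applied only to a subsequence spaced widely enough to avoid the repetition.

*Remark 2.3:* Minimizing (4) may in general require exponentially many fits. In two basic cases, polynomially many suffice.

**Proposition 2.2:** Suppose that $p_1\le A$, and that either (m) holds or (Hα) holds with $\nu=1$. Then (6) remains true when (4) is minimized over $j,j'\le N^{C_1}$, for a suitable constant $C_1$.

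## III. A MINIMUM COMPLEXITY BOUND FOR ADAPTED OBSERVATIONS

### A. The Abstract Bound

In this section and the next, $Z_1,\dots,Z_N$ is any adapted sequence that satisfies (1) for some law $\mu$. Stationarity is not assumed. The function $f^*$ and the loss $r$ are those of $\mu$, and $V$, $H$, and $D$ are given by (7) and (8). Note that $V\ge1$. We assume that $V<\infty$.

**Theorem 3.1:** For every base estimator and every $0\le h\le1$, the estimator (5) satisfies (9).

### B. The Index of Resolvability

We first bound the risk by the index of resolvability of the random list. The argument combines a standard exponential supermartingale with the convexity idea of [1], [10].

**Lemma 3.1:**
$$E\,r(\tilde f_N)\le E\min_j\{r(f_j)+\lambda_j\}+9b^2NV/M^2 .$$

*Proof:* Condition on $\mathcal F_{N-M}$ and on the random list, so that the $f_j$ are fixed. Let $o$ minimize $r(f_j)+\lambda_j$, and write $g=f_o$. With $v=\frac14|f_{\hat\jmath}-f_{\hat\jmath'}|_T^2$, we have
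$$\hat R(f_{\hat\jmath})+\hat R(f_{\hat\jmath'})=2\hat R(\tilde f_N)+2v,\qquad|f_{\hat\jmath}-g|_T^2+|f_{\hat\jmath'}-g|_T^2=2|\tilde f_N-g|_T^2+2v .$$
Substitute these identities in $2\Gamma(\hat\jmath,\hat\jmath')\le\Gamma(\hat\jmath,o)+\Gamma(\hat\jmath',o)$. The terms in $v$ cancel, leaving
$$\hat R(\tilde f_N)-\hat R(g)+\tfrac13|\tilde f_N-g|_T^2+\tfrac12(\lambda_{\hat\jmath}+\lambda_{\hat\jmath'})\le\lambda_o.\tag{11}$$

For a fixed pair $j,j'$, put $f=(f_j+f_{j'})/2$, $\tau=1/(36b^2)$, and
$$\psi=(y-f)^2-(y-g)^2+\tfrac13(f-g)^2,\qquad\chi=(1-e^{-\tau\psi})/\tau .$$
Then $|\psi|\le\frac73b|f-g|$ and $|\tau\psi|\le1/27$. Since $|\chi-\psi|\le\tau\psi^2$, it follows that
$$\chi\ge\psi-\tfrac16(f-g)^2,\qquad\chi^2\le6b^2(f-g)^2 .$$
Let $\bar p=M^{-1}\sum_{i\in T}p_i$. Pointwise, $|\chi(\bar p-1)|\le\frac16(f-g)^2+9b^2(\bar p-1)^2$. Hence
$$\int\chi\bar p\,d\mu\ge r(f)-r(g)-9b^2\int(\bar p-1)^2d\mu.\tag{12}$$

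For $i\in T$, we have $E[e^{-\tau\psi(Z_i)}\mid\mathcal F_{i-1}]=1-\tau\int\chi p_i\,d\mu\le\exp(-\tau\int\chi p_i\,d\mu)$. Therefore
$$E_{jj'}=\exp\Big(\tau M\int\chi\bar p\,d\mu-\tau\sum_{i\in T}\psi(Z_i)\Big)$$
has mean at most one. By Jensen's inequality, $W=\ln\sum_{j,j'}E_{jj'}(j+1)^{-2}(j'+1)^{-2}$ has $EW\le0$. Simultaneously for all pairs,
$$\int\chi\bar p\,d\mu\le\frac1M\sum_{i\in T}\psi(Z_i)+\tfrac12(\lambda_j+\lambda_{j'})+\frac W{\tau M}.$$
Apply this to the selected pair and use (11) and (12). The result is
$$r(\tilde f_N)\le r(g)+\lambda_o+\frac W{\tau M}+9b^2\int(\bar p-1)^2d\mu .$$
Take expectations and use (8). □

### C. Proof of Theorem 3.1

Let $J$ be the index supplied by Theorem 4.1 below. The minimum in Lemma 3.1 is at most $r(f_J)+\lambda_J$. By (13) and $M\ge\varepsilon N/4$, both $E\lambda_J$ and the last term of Lemma 3.1 are at most an absolute multiple of $b^2V/(\varepsilon^3N)$.

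Apply (14) to $F=r(\hat f(\cdot))/b^2$, and use $1\le e^{h-H}+\min\{1,(H-h)^+\}$. This gives
$$E\,r(f_J)\le e^h\Big(R_n(\hat f,\mu)+\frac{65b^2}{\varepsilon^2N}\Big)+b^2D(h).$$
Since $h\le1$ and $V\ge1$, (9) follows. □

## IV. A CODING THEOREM FOR DEPENDENT SAMPLES

The result of this section does not involve regression, and the observations may take values in any Polish space. The subsamples $Z^{(j)}$ are those of Section II-B.

**Theorem 4.1:** On an enlarged probability space there is a random index $J$ such that, with an absolute constant $C$,
$$E\ln(J+1)\le CV/\varepsilon^2,\tag{13}$$
and such that, for every measurable $F$ with $0\le F\le1$,
$$E\big[e^{-H}F(Z^{(J)})\big]\le\int F\,d\mu^{\otimes n}+\frac{65}{\varepsilon^2N}.\tag{14}$$
In particular, the law of $Z^{(J)}$ is within $D(0)+65/(\varepsilon^2N)$ of $\mu^{\otimes n}$ in total variation.

*Remark 4.1:* Under (m), (α), or (Hβ) with $\gamma>1$, a bounded expected number of bits thus identifies $\lfloor(1-\varepsilon)N\rfloor$ observations that are i.i.d. up to an error $O(1/N)$. The index $J$ depends on the unknown law of the process. The estimator never computes it.

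*Proof:* We first define a selection rule. The function $g_k$ acts as the intensity with which block $k$ samples the space, and its nominal value is $n_k$. Each block will correct the error made by the preceding one.

Put $w_k=n_{k+1}/4$ for $k<K$, and $w_K=0$. From (3),
$$\varrho n_k\le w_k\le n_k,\qquad w_k\ge\frac{\varepsilon N}{64(k+1)^2}\qquad(k<K).\tag{15}$$
Let $u_k(z)$ be $g_k(z)-n_k$ clipped to $[-w_k,w_k]$. Define acceptance functions by
$$a_0=\theta_0,\qquad a_{k+1}=\theta_{k+1}-a_ku_k/n_{k+1}.\tag{16}$$
Since $|u_k|\le n_{k+1}/4$ for $k<K$, induction gives $0\le a_k\le\min(1,2^{1-k})$. The function $a_k$ is determined before block $k$ begins.

For $i\in B_k$, put
$$c_i=\sum_{s\in B_k,\ s<i}\xi_sp_s,\qquad v_i=c_i(Z_i)+\xi_ip_i(Z_i),\qquad\pi_i=a_k(Z_i)\,1\{v_i\le n_k+w_k\}.$$
Let $\mathcal G_i=\mathcal F_i\vee\sigma(\xi_1,\dots,\xi_i)$. Given $\mathcal G_N$, let $Q$ be the law of the random set $I$ that contains each $i$ independently with probability $\pi_i$.

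Finally, put
$$G=\sum_{k=0}^Ka_k\min(g_k,n_k+w_k),\qquad\Lambda=\sum_{k=0}^K\theta_kn_k .$$
We have $\min(g_k,n_k+w_k)=n_k+u_k-(n_k-w_k-g_k)^+$. By (16) and $u_K=0$, the sum $\sum_ka_k(n_k+u_k)$ telescopes to $\Lambda$. Hence
$$\Lambda-G=\sum_{k=0}^Ka_k(n_k-w_k-g_k)^+\ge0,\qquad\int(\Lambda-G)\,d\mu\le H+\frac1N.\tag{17}$$
The last inequality uses (15) and $2^{1-K}n_K\le1/N$.

**Lemma 4.1:** Given $\mathcal G_N$ and $I$, add to the points $\{Z_i:i\in I\}$ a Poisson process of intensity $(\Lambda-G)\mu$. The union, counted with multiplicity, is a Poisson process of intensity $\Lambda\mu$.

*Proof:* Fix a measurable $\varphi$ with $0\le\varphi\le1$. For $i\in B_k$ and $x\ge0$, put
$$A_i(x)=\int\varphi\,a_k\big[\min(c_i+xp_i,\,n_k+w_k)-\min(c_i,\,n_k+w_k)\big]d\mu .$$
This function is bounded and absolutely continuous. It satisfies $A_i(0)=0$ and, for almost every $x$,
$$A_i'(x)=\int\varphi\,a_kp_i\,1\{c_i+xp_i\le n_k+w_k\}\,d\mu .$$
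Given $\mathcal G_{i-1}$, the pair $(\xi_i,Z_i)$ has law $e^{-x}dx\,p_i(z)\mu(dz)$. Therefore
$$E\big[(1-\pi_i\varphi(Z_i))e^{A_i(\xi_i)}\mid\mathcal G_{i-1}\big]=\int_0^\infty(1-A_i'(x))\,e^{A_i(x)-x}dx=1 .$$
Also, $\sum_iA_i(\xi_i)=\int\varphi G\,d\mu$. The expected product of $1-\varphi$ over the points of the union is thus
$$E\Big[\prod_i(1-\pi_i\varphi(Z_i))\,\exp\Big(-\int\varphi\,(\Lambda-G)\,d\mu\Big)\Big]=\exp\Big(-\Lambda\int\varphi\,d\mu\Big).$$
This generating functional characterizes the Poisson process [9]. □

The next lemma shows that $Q$ is not far from the data-independent law $Q_0$. Put
$$\Sigma=\sum_{k=0}^K\sum_{i\in B_k}\frac{(\pi_i-\theta_k)^2}{\theta_k(1-\theta_k)} .$$

**Lemma 4.2:** We have $\sum_IQ(I)^2/Q_0(I)\le e^\Sigma$ and $E\Sigma\le CV/\varepsilon^2$.

*Proof:* Both laws are products, so the first sum equals the product of the factors $1+(\pi_i-\theta_k)^2/(\theta_k(1-\theta_k))$. This proves the first claim.

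If $\psi(z,v)\ge0$ is determined before block $k$, then
$$E\sum_{i\in B_k}\psi(Z_i,v_i)=E\int\!\!\int_0^{g_k(z)}\psi(z,v)\,dv\,\mu(dz).\tag{18}$$
Indeed, given $\mathcal G_{i-1}$, both $\psi(Z_i,v_i)$ and $\int\!\int_{c_i}^{c_i+\xi_ip_i}\psi\,dv\,d\mu$ have mean $\int\!\int_0^\infty\psi(z,c_i+xp_i)\,p_ie^{-x}dx\,d\mu$.

By (18) and $w_k\le n_k$, the expected contribution of block $k$ to $\Sigma$ is at most
$$\frac{2n_k\|a_k-\theta_k\|_2^2}{\theta_k(1-\theta_k)}+\frac{\theta_k}{1-\theta_k}\,\big\|(g_k-n_k-w_k)^+\big\|_1.\tag{19}$$
Since the $\xi_i$ are independent of the $p_i$ and have unit variance, $\|g_k-n_k\|_2^2\le NV$.

The first term of (19) vanishes for $k=0$. For $k\ge1$, (16) gives
$$|a_k-\theta_k|\le4\theta_k|g_{k-1}-n_{k-1}|/n_k.\tag{20}$$
So that term is at most $64\theta_kNV/n_k\le Ck^22^{-k}V/\varepsilon$.

For $k<K$, the inequality $(x-w)^+\le x^2/(4w)$ and (15) bound the norm in the second term by $16(k+1)^2V/\varepsilon$. Its coefficient is at most $4/\varepsilon$ for $k=0$, and at most $2^{1-k}$ for $k\ge1$. For $k=K$, the whole second term is at most $2^{1-K}n_K\le1$. Summing over $k$ proves the second claim. □

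To find a set with law $Q$ in the list, we use the Poisson functional representation of Li and El Gamal [11]. We include its proof for a finite set.

**Lemma 4.3:** There is an index $J$ such that, given $\mathcal G_N$, the set $I_J$ has law $Q$, and $E[J\mid\mathcal G_N]\le1+e^\Sigma$.

*Proof:* Condition on $\mathcal G_N$. Let $t_1<t_2<\cdots$ be an independent Poisson process of unit rate. Let $J$ minimize $t_jQ_0(I_j)/Q(I_j)$, ignoring sets with $Q(I_j)=0$.

The arrivals labeled by the different sets $I$ form independent Poisson processes of rates $Q_0(I)$. After rescaling, their first arrivals are independent exponential variables of rates $Q(I)$. Hence $I_J$ has law $Q$, and the minimum value $\zeta$ is exponential of mean one and independent of $I_J$.

Given $(\zeta,I_J)$, the processes with other labels are conditioned only to have no arrivals in certain initial intervals. The expected number of arrivals before $t_J$ is therefore at most $t_J=\zeta\,Q(I_J)/Q_0(I_J)$. Average this bound and use Lemma 4.2. □

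Jensen's inequality now gives $E\ln(J+1)\le E\ln(2+e^\Sigma)\le\ln3+E\Sigma$, which proves (13).

For (14), apply Lemma 4.1 with $I=I_J$. By (3), $n+\varepsilon N/8\le\Lambda\le N$. By Chebyshev's inequality, the Poisson process has fewer than $n$ points with probability at most $64/(\varepsilon^2N)$. Given that it has at least $n$ points, a uniformly chosen ordered $n$-tuple of them has law $\mu^{\otimes n}$.

On the event that no point was added, this tuple may be taken to be $Z^{(J)}$, because $J$ does not depend on the choices made within the sets $I_j$. Given everything else, that event has probability $\exp(-\int(\Lambda-G)\,d\mu)$. Consequently,
$$E\Big[\exp\Big(-\int(\Lambda-G)\,d\mu\Big)F(Z^{(J)})\Big]\le\int F\,d\mu^{\otimes n}+\frac{64}{\varepsilon^2N}.$$
By (17), the exponential is at least $e^{-H}-1/N$, and (14) follows. The total variation bound follows from $1-e^{-H}\le\min(1,H)$. The proof of Theorem 4.1 is complete. □

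## APPENDIX

### A. Standard Facts

*Fact A1 (Burkholder's inequality; see [7]):* Martingale differences satisfy $\|\sum_{i\le L}d_i\|_4\le C\sqrt L\max_i\|d_i\|_4$.

*Fact A2 (covariance inequality; see [7]):* If the σ-fields of $W$ and $W'$ have strong mixing coefficient $\alpha$, then $|\mathrm{Cov}(W,W')|\le8\alpha^{1-2/q}\|W\|_q\|W'\|_q$ for $2<q\le\infty$.

*Fact A3 (Berbee's coupling; see [16]):* Finitely many blocks of a stationary process on a Polish space, separated by at least $\ell$ time units, can be coupled with independent copies. Each copy has the law of its block and differs from it with probability at most $\beta(\ell)$.

*Fact A4 (a consequence of [12, Theorem 2]):* Let $\{W_i\}$ be centered, bounded by $A$, and satisfy (2) with $\nu=1$. Then, for $L\ge2$ and $x>0$,
$$P\Big\{\Big|\sum_{i\le L}W_i\Big|\ge x\Big\}\le2\exp\Big(-\frac{x^2}{C(L+x\ln^2L)}\Big),$$
where $C$ depends only on $A$, $\bar\alpha$, and $c$.

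### B. Proof of Proposition 2.1

a) Let $\{W_i\}$ be i.i.d. with law $\mu$, and let $\{\zeta_i\}$ be an independent i.i.d. uniform sequence. Let $t(i)$ be the position of the minimum of $\zeta_i,\dots,\zeta_{i+m}$; this is the sliding window device of [17]. The process $Z_i=W_{t(i)}$ is stationary and $m$-dependent, with marginal $\mu$.

We have $P\{t(i)\ne t(i+1)\}=2/(m+2)$. By Markov's inequality, with probability at least $1/2$ the sample uses at most $n'$ of the $W_i$. Conditionally on this event, it can be simulated from $n'$ i.i.d. observations. The bound follows.

b) Put $\eta=N^{-\gamma}/2$. Let $\{S_i\}$ be a stationary binary chain that, at each step, is redrawn with probability $1/N$ from the Bernoulli($\eta$) law. Given the chain, the $Y_i$ are independent. They equal zero when $S_i=1$, and are Bernoulli($\vartheta$) otherwise, where $\vartheta\in\{1/4,3/4\}$. For $U_i=(S_i,Y_i)$,
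$$\beta(l)\le2\eta e^{-l/N}\le l^{-\gamma}.$$
The two means differ by at least $1/4$. With probability at least $\eta/e$, all of $S_1,\dots,S_N$ equal one, and the data are then the same for both values of $\vartheta$. One of the two risks is therefore at least $\eta/(64e)$.

c) Take $d=b=1$. Let $f$ range over the binary step functions on $N^2$ equal subintervals of $[0,1)$, and give each a distinct label $x_f<0$. Let $\{S_i\}$ be a stationary chain on $\{0,1,2\}$. It moves from $0$ to $1$ with probability $1/N$ and otherwise stays at $0$. It always moves from $1$ to $2$ and from $2$ to $0$.

In state $0$, draw $X_i$ uniformly on $[0,1)$ and put $Y_i=f(X_i)$. In the other states, put $Z_i=(x_f,0)$. From any state, the chain is at $0$ after two steps with probability at least $1/4$. So $U_i=(S_i,Z_i)$ satisfies (2) with absolute constants. The density $p_i$ is constant on each of the two sets $\{x<0\}$ and $\{x\ge0\}$, and each set contributes at most one to $\|p_i\|_2^2$.

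Let the base estimator return the regression function encoded by a label if it sees one, and $1/2$ otherwise. Its i.i.d. risk tends to $\frac14e^{-2(1-\varepsilon)}$.

The dependent sample contains no label with probability tending to $e^{-1}$. On that event it reveals at most $N$ of the $N^2$ values of $f$. Under the uniform prior on $f$, every estimator thus has average risk at least $\frac14e^{-1}-o(1)$. Since $\varepsilon<1/2$, a fixed positive gap remains. □

### C. Proof of Proposition 2.2

For a suitable $C$ and all large $N$, we have
$$P\{|g_k(z)-n_k|>C\sqrt{N\ln N}\}\le N^{-4}\tag{21}$$
for all $k$ and almost every $z$. To see this, apply Bernstein's inequality to $\sum(\xi_i-1)p_i(z)$, conditionally on the $p_i$. For $\sum(p_i(z)-1)$, use Fact A4 under (Hα). Under (m), apply Azuma's inequality to the $m$ martingales in the proof of Lemma 2.1.

By (21) and $p_i\le A$, the probability that some $i\in B_k$, $k\ge1$, has $|g_{k-1}(Z_i)-n_{k-1}|>C\sqrt{N\ln N}$ is $O(N^{-3})$. By (15), (18), (21), and the Cauchy–Schwarz inequality, the probability that some $i\in B_k$, $k<K$, has $v_i>n_k+w_k$ is at most $K\sqrt{NV}\,N^{-2}=O(1/N)$.

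Outside these events, (20) gives
$$\Sigma\le1+C\sum_{k\ge1}\frac{\theta_kN\ln N}{n_k}\le C'\ln N .$$
Lemma 4.3 and Markov's inequality now yield $P\{J>N^{C'+1}\}=O(1/N)$.

Lemma 3.1 holds for the truncated list, with the minimum taken over that list. This minimum is at most $r(f_J)+\lambda_J+b^2\,1\{J>N^{C'+1}\}$. The rest of the proof of (6) is unchanged. □

## REFERENCES

[1] J.-Y. Audibert, "Progressive mixture rules are deviation suboptimal," in *Advances in Neural Information Processing Systems 20*, 2007.

[2] Y. Baraud, F. Comte, and G. Viennet, "Adaptive estimation in autoregression or β-mixing regression via model selection," *Ann. Statist.*, vol. 29, 2001.

[3] A. R. Barron, "Complexity regularization with application to artificial neural networks," in *Nonparametric Functional Estimation and Related Topics*, G. Roussas, Ed. Kluwer, 1991, pp. 561–576.

[4] A. R. Barron, "Approximation and estimation bounds for artificial neural networks," *Machine Learning*, vol. 14, pp. 115–133, 1994.

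[5] D. F. de Bernardini, C. Gallesco, and S. Popov, "On uniform closeness of local times of Markov chains and i.i.d. sequences," *Stoch. Process. Appl.*, vol. 128, 2018; arXiv:1610.02532.

[6] N. Deb and D. Mukherjee, "Trade-off between dependence and complexity for nonparametric learning—an empirical process approach," arXiv:2401.08978, 2024.

[7] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[8] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

[9] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[10] G. Lecué and P. Rigollet, "Optimal learning with Q-aggregation," *Ann. Statist.*, vol. 42, 2014.

[11] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inform. Theory*, vol. 64, 2018.

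[12] F. Merlevède, M. Peligrad, and E. Rio, "Bernstein inequality and moderate deviations under strong mixing conditions," in *High Dimensional Probability V*. IMS, 2009.

[13] D. S. Modha and E. Masry, "Minimum complexity regression estimation with weakly dependent observations," *IEEE Trans. Inform. Theory*, vol. 42, 1996.

[14] M. H. Neumann, "Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations," *Ann. Statist.*, vol. 26, 1998.

[15] S. Popov and A. Teixeira, "Soft local times and decoupling of random interlacements," *J. Eur. Math. Soc.*, vol. 17, 2015.

[16] E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

[17] S. Schleimer, D. S. Wilkerson, and A. Aiken, "Winnowing: Local algorithms for document fingerprinting," in *Proc. ACM SIGMOD*, 2003.

[18] Y. Yang, "Nonparametric regression with dependent errors," *Bernoulli*, vol. 7, 2001.

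[19] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Ann. Probab.*, vol. 22, pp. 94–116, 1994.

[20] I. Ziemann, S. Tu, G. J. Pappas, and N. Matni, "Sharp rates in dependent learning theory: Avoiding sample size deflation for the square loss," arXiv:2402.05928, 2024.
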